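\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Perfect Information Hearthstone is PSPACE-hard\\ with Three Minions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhang's theorem that deciding whether a player has a forced win in perfect information Hearthstone is PSPACE-hard, when deck sizes, the number of turns, and Attack and Health values are unbounded.
Like Zhang, we reduce from the partition game.
Our position has three minions and uses eight different cards, none of them random.
One minion survives only if its owner casts a spell on it in every turn, and this single threat forces her to play her deck exactly in order.
\end{abstract}

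\section{Introduction}

\textit{Hearthstone} is Blizzard Entertainment's online collectible card game.
Two players take turns drawing cards, casting spells and fighting with minions, and each tries to kill the other's hero.

Many computer games are known to be hard.
In 2000, Kaye \cite{kaye} showed that Minesweeper is NP-complete, and in 2015, Aloupis, Demaine, Guo and Viglietta \cite{nintendo} treated several Nintendo games.
Among card games, Bosboom and Hoffmann \cite{netrunner} obtained weak NP-hardness for Netrunner in 2017, and Churchill, Biderman and Herrick \cite{magic} embedded a Turing machine in Magic: The Gathering in 2019.
Undecidability results for Yu-Gi-Oh! \cite{yugioh} and Riftbound \cite{riftbound} followed in 2026.

For Hearthstone, Hoffmann, Lynch and Winslow \cite{hlw} proved in 2020 that finding a win in the current turn is NP-hard.
In 2023, Zhang \cite{zhang} proved that the two-player game with perfect information and arbitrarily large decks is PSPACE-hard.
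That reduction starts with ten minions and uses twenty different cards.
It fits each move of the partition game into one long turn, so both players need a supply of cards and Mana, and one has to check the order, target and placement of everything they play.

In this paper, we prove the same theorem by a simpler reduction.
We spread each move over many turns, so that one minion can build all the numbers with one spell per turn.
The minion is Fjola Lightbane, whose ability forces both the timing and the target of these spells.
The opponent's only real decision is which of his two minions to hide from it.

Several ideas are borrowed.
Building numbers with Blessed Champion, and testing a partition with two Taunt minions whose total Health equals the available damage, are due to Hoffmann, Lynch and Winslow \cite{hlw}.
From Zhang \cite{zhang} we take the choice of source problem, the principle of forcing plays by a threat renewed in each turn, and the use of Dead Man's Hand to prepare the decks.
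No result of either paper is used in our proof.

\section{Mechanism of Hearthstone}

We recall only the rules we need. The card texts are collected in the Appendix.

\textbf{Overview.}
A player loses when the Health of their hero drops to zero.
A hero's Armor absorbs damage before its Health does.
A turn begins with refilling Mana, up to 10, and drawing the top card of the deck.
A card drawn into a full hand of 10 is destroyed.
The $k$th attempt to draw from an empty deck deals $k$ \emph{Fatigue} damage to the hero.
Once per turn a player may use a hero power for 2 Mana.
The Warrior's power gains 2 Armor, and the Mage's power, \emph{Fireblast}, deals 1 damage to a chosen minion or hero.

\textbf{Minion Cards.}
Each side has room for 7 minions.
A minion has an Attack and a Health, and dies when its Health drops to zero.
It may attack once in each of its owner's turns, dealing damage equal to its Attack.
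A defending minion simultaneously deals its own Attack in return.

\textbf{Spell Cards.}
A spell is cast from the hand for its Mana cost, takes effect once, and is gone.
Some spells require a target.

\textbf{Keywords.}
\emph{Divine Shield} cancels the next damage dealt to a minion and then disappears; shields do not accumulate.
A minion with \emph{Stealth} cannot be attacked.
We call a living minion without Stealth \emph{exposed}.
While a player has an exposed minion with \emph{Taunt}, the opponent may attack only such minions.
Taunt has no effect on a minion with Stealth.

\textbf{Generalizing.}
We use the model of \cite{zhang}.
Deck sizes, the number of turns, and Attack and Health values are unbounded, and numbers are written in binary.
The limits on hands and on the battlefield remain.
Both players see the whole position, including the order of both decks.
The problem is to decide whether the player to move can force a win.
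Its mate-in-$k$ version asks for a forced win within $k$ turns, where $k$ is part of the input.
We call the player to move \emph{friendly} (she) and the other player the \emph{enemy} (he).

\textbf{Others.}
We work in the Wild format, with card texts as of August 2017.
All our cards belong to the sets allowed in \cite{zhang}.

\section{Complexity of Hearthstone}

\subsection{Partition Game}

An instance of the \emph{partition game} consists of non-negative integers $x_1,y_1,\dots,x_n,y_n$ and $T$, in binary.
For $i=1,\dots,n$ in order, one of $x_i,y_i$ is selected, by Left if $i$ is odd and by Right if $i$ is even.
Left wins if the selected numbers sum to $T$, and Right wins otherwise.
Wolfe \cite{wolfe} proved that deciding whether Left has a forced win is PSPACE-complete; see also \cite{fj}.

We first restate the game. Put
\[
z_i=|x_i-y_i|,\qquad S=\sum_i z_i,\qquad T'=T-\sum_i\min(x_i,y_i),\qquad K=S+|T'|+5 .
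\]
Let the \emph{items} $a_1,\dots,a_m$ be the non-zero $z_i$ in order, followed by two copies of $K$.
The item $z_i$ belongs to the player who makes move $i$, and both copies of $K$ belong to Left.
In the \emph{pile game}, each item in turn is put by its owner on pile $P$ or pile $Q$.
Left wins if the sums of the piles reach at least
\[
h_P=K+T' \qquad\text{and}\qquad h_Q=K+S-T'
\]
respectively. Both thresholds exceed $S$.

\begin{lemma}\label{piles}
The pile game and the partition game have the same winner.
\end{lemma}

\begin{proof}
As both thresholds exceed $S$, Left must put one copy of $K$ on each pile.
She then wins exactly when the other items give at least $T'$ to $P$ and at least $S-T'$ to $Q$, that is, when they give exactly $T'$ to $P$.
Now identify putting $z_i$ on $P$ with selecting the larger of $x_i$ and $y_i$.
\end{proof}

\subsection{Overview of the Reduction}

The position is shown in Table \ref{position}.
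The friendly turn is about to begin.
Both players have 10 Mana per turn, and neither has Armor, a weapon, or previous Fatigue.

\begin{table}[htbp]\small
\centering
\caption{The initial position.}\label{position}
\begin{tabular}{lll}
\toprule
 & Friendly & Enemy\\
\midrule
Hero & Warrior, 30 Health & Mage, 1 Health\\
Minions & Fjola Lightbane, 1 Health, & Ancient Watcher $P$, Taunt, $h_P$ Health\\
 & \quad no Divine Shield & Ancient Watcher $Q$, Taunt, $h_Q$ Health\\
Hand & empty & empty\\
Deck & the $L$ cards described below & $2L+10$ Finicky Cloakfields\\
\bottomrule
\end{tabular}
\end{table}

The Watchers stand for the piles.
They have 4 Attack, but cannot attack.
Fjola gains Divine Shield whenever its owner targets it with a spell.
It needs a new shield in each turn to withstand Fireblast, since no card in the position raises Health.

The friendly deck is a sequence of \emph{segments}, one for each turn.
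A \emph{build segment} is a single card: Humility, Blessed Champion or Whirling Blades.
These set a minion's Attack to 1, double it, and increase it by 1, respectively.
The \emph{strike segment} of an item is
\begin{center}
\begin{tabular}{ll}
Commanding Shout, Humility & if the item belongs to Right,\\
Commanding Shout, Flare, Humility & if the item belongs to Left.
\end{tabular}
\end{center}
Commanding Shout and Flare take no target, and each draws one card.
The Shout keeps Fjola from falling below 1 Health in that turn, so it permits a safe attack.
A Cloakfield gives one Watcher Stealth until the enemy's next turn, which lets him direct that attack to the other Watcher.
Flare removes all Stealth, which returns the choice to the friendly player.

The deck begins with a build segment Humility.
Then, for $j=1,\dots,m$, it continues with:
\begin{enumerate}
\item for each binary digit of $a_j$ after the leading one, from left to right, a Blessed Champion, followed by a Whirling Blades if the digit is 1;
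\item the strike segment of $a_j$.
\end{enumerate}
The cards of step 1 turn an Attack of 1 into $a_j$.
Let $N$ be the number of segments and $L$ the number of cards.
Item $a_j$ takes at most $2\log_2 a_j+3$ cards, so the position can be computed in polynomial time.

\textbf{Reaching the position.}
As in \cite{hlw,zhang}, we also explain how the position arises from legal starting decks if the players cooperate and random effects fall as we wish.
The later subsections do not depend on this.

Both starting decks consist of minions and include Nexus-Champion Saraad, which can supply any collectible spell whenever its owner uses the hero power.
When no spell is wanted, it supplies an Innervate, which is cast at once.
The friendly deck also has Fjola and a Clockwork Gnome.
The enemy deck has the Watchers, a Sunfury Protector to give them Taunt, and two Clockwork Gnomes.
Killing the Gnomes when needed supplies Whirling Blades to her, and Finicky Cloakfield and Armor Plating to him.
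The players play out their decks, destroy the surplus minions with spells from Saraad, and each obtain two copies of Dead Man's Hand just before the deck runs out.

A player can now wait indefinitely: cast one Dead Man's Hand, let the copy of the other land on top of the deck, and draw it in the next turn.
Holding a further spell during $r$ such turns inserts $r$ copies of it at any desired places in the deck.
The original is then cast, on Saraad if it needs a target.
(If this draws the top card, the player casts Dead Man's Hand once more.)
Thus both decks can be built, one kind of card at a time.
In the same way the enemy stocks Divine Spirits and Armor Platings, draws them, and raises the Watchers' Health from 5 to $h_P,h_Q\ge5$ by doubling and adding 1.
Fireblasts then kill both Saraads, remove the friendly Armor, and bring Fjola and the enemy hero to 1 Health.
Finally, in the same two rounds, each player casts both copies of Dead Man's Hand, and then draws and casts the last copy.

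\subsection{A Detailed Example}

Take $(x_1,y_1)=(1,3)$, $(x_2,y_2)=(4,1)$, $(x_3,y_3)=(2,5)$ and $T=9$.
Then $S=8$, $T'=5$ and $K=18$.
The items are $2,3,3,18,18$, and only the second belongs to Right.
The Watchers have $h_P=23$ and $h_Q=21$ Health.
Table \ref{deck} shows the whole friendly deck.
From now on, ``turn $t$'' means the friendly player's $t$th turn.

\begin{table}[htbp]\small
\centering
\caption{The friendly deck of the example, with card names shortened.}\label{deck}
\begin{tabular}{lll}
\toprule
Turns & Cards & Effect\\
\midrule
1 & Humility & Attack 1\\
2 & Champion & Attack 2\\
3 & Shout, Flare, Humility & Left places 2\\
4--5 & Champion, Blades & Attack 2, 3\\
6 & Shout, Humility & Right places 3\\
7--8 & Champion, Blades & Attack 2, 3\\
9 & Shout, Flare, Humility & Left places 3\\
10--14 & Champion$\times3$, Blades, Champion & Attack 2, 4, 8, 9, 18\\
15 & Shout, Flare, Humility & Left places 18\\
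16--21 & as in turns 10--15 & Left places 18\\
\bottomrule
\end{tabular}
\end{table}

In turn 3 Fjola hits $P$, leaving both Watchers at 21 Health.
Suppose the enemy hides $P$ before turn 6.
Then Fjola hits $Q$ in turn 6 and $P$ in turn 9, which corresponds to selecting $3+1+5=9$.
Both Watchers now have 18 Health.
They die in turns 15 and 21, and the enemy hero dies in turn 22.
Hiding both Watchers would not help him, since Fjola could then attack his hero at once.

\subsection{Correctness of the Reduction}

The friendly player \emph{follows the script} in turn $t\le N$ if she casts all cards of segment $t$, the last one on Fjola, and does not attack unless this is a strike segment.

The last card of a segment draws nothing, and each other card draws its successor.
So if she has followed the script before turn $t$, she starts that turn with an empty hand, and the only cards she can cast in it are those of segment $t$, in order.
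If this is the strike segment of $a_j$, then Fjola's Attack is $a_j$ until Humility resets it to 1.

\begin{lemma}\label{forced}
Let $t\le N+1$, and suppose she has followed the script before turn $t$.
Suppose also that, when turn $t$ starts, Fjola has no Divine Shield and some Watcher is exposed.
If Fjola ends the turn alive and with Divine Shield, then $t\le N$ and she has followed the script in turn $t$.
\end{lemma}

\begin{proof}
The shield requires a spell targeted at Fjola.
In turn $N+1$ she has no cards.
In an earlier turn the only targeted spell is the last card of the segment, so she has cast the whole segment, with that card on Fjola.
By Taunt, an attack must be on a Watcher, which deals 4 damage in return.
In a build segment, an attack before the spell would have killed Fjola, and an attack after it would have removed the shield.
\end{proof}

We now consider the two possible winners of the pile game.

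\textbf{(i) Left has a forced win.}
The friendly player follows the script and gains Armor in each turn, which costs at most 7 Mana.
In a strike segment she attacks just before Humility, under the protection of the Shout.
So Fjola ends each of the turns $1,\dots,N$ with a shield.
The enemy can deal only 1 damage per turn, so neither Fjola nor her hero is in danger.

If a turn ever starts with no exposed Watcher, Fjola kills the enemy hero.
Otherwise she plays the pile game as follows.
For an item of Right, she attacks any exposed Watcher, and records that Right has chosen this pile.
For an item of Left, she records the pile chosen by Left's winning strategy and attacks that Watcher if it is still alive; Flare makes this possible.
A living Watcher has therefore taken at least as much damage as the sum of its pile.
Both piles reach their thresholds, so both Watchers are dead after turn $N$.
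In turn $N+1$ she takes 1 Fatigue damage, and Fjola kills the enemy hero.

\textbf{(ii) Right has a forced win.}
As long as Fjola lives, the enemy uses Fireblast on it in every turn and plays the pile game as follows.
Just before the strike segment of an item of Right, he records the pile chosen by Right's winning strategy and casts a Cloakfield on the \emph{other} Watcher.
He can do so because the first segment is not a strike, and he draws only Cloakfields.
He records an item of Left on the pile of the Watcher she attacks, or on $P$ if she does not attack.
He does nothing else.

We show by induction that the hypotheses of Lemma \ref{forced} hold at the start of every turn in which Fjola is alive.
They hold in turn 1.
Suppose they hold in turn $t$, and Fjola survives the next Fireblast.
Then Fjola had a shield and has now lost it, so by Lemma \ref{forced} we have $t\le N$ and she followed the script.
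It remains to find an exposed Watcher.
She has attacked only in strike segments, so each Watcher has taken at most as much damage as the sum of its pile.
Right's strategy keeps some pile below its threshold, so some Watcher is alive, and it is exposed if no Cloakfield is cast.
If a Cloakfield is cast, both copies of $K$ are still to come.
Then both piles sum to at most $S$, so both Watchers are alive, and only one is hidden.
This completes the induction.

Hence Fjola never attacks the enemy hero, and is dead before turn $N+2$.
She has no other source of damage, so Fatigue decides the game.
Her deck is empty after turn $L$.
By turn $2L+10$ her Fatigue damage would total at least
\[
1+2+\dots+(L+10)>30+2(2L+10),
\]
which exceeds her Health together with all the Armor she can gain.
The enemy deck has not run out by then, so the enemy wins.

Thus the friendly player can force a win within $N+1$ turns if Left wins the pile game, and the enemy can force a win otherwise.
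With Lemma \ref{piles} and Wolfe's theorem, this proves the following.

\begin{theorem}
Perfect information Hearthstone, with unbounded deck sizes, number of turns, and Attack and Health values, is PSPACE-hard.
So is its mate-in-$k$ version, even with $k$ in unary.
Both statements hold for positions with three minions, empty hands, and eight different cards, none of which has a random effect.
\end{theorem}

\section{Comments}

The reduction uses little of the game.
From the initial position on, no minion is summoned or changes sides, no extra Mana is generated, and the enemy deck consists of copies of a single card.
A friendly player who follows the script never holds more than one card.

We prove no upper bound, and the argument relies on the known order of the friendly deck.
It therefore does not settle the questions raised in \cite{zhang} about random draws and EXPTIME-hardness.

\section*{Appendix}

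The first eight cards below make up the position.
The other seven serve only to reach it.
A minion is listed with its printed Attack/Health.
Spare Parts are spells that other cards generate during ordinary play.

\begin{center}\footnotesize
\begin{tabular}{lcp{7.2cm}}
\toprule
Card & Mana & Text\\
\midrule
Ancient Watcher (4/5) & 2 & Can't attack.\\
Blessed Champion & 5 & Double a minion's Attack.\\
Commanding Shout & 2 & Your minions can't be reduced below 1 Health this turn. Draw a card.\\
Finicky Cloakfield (Spare Part) & 1 & Give a friendly minion Stealth until your next turn.\\
Fjola Lightbane (3/4) & 3 & Whenever you target this minion with a spell, gain Divine Shield.\\
Flare & 2 & All minions lose Stealth. Destroy all enemy Secrets. Draw a card.\\
Humility & 1 & Change a minion's Attack to 1.\\
Whirling Blades (Spare Part) & 1 & Give a minion +1 Attack.\\
\midrule
Armor Plating (Spare Part) & 1 & Give a minion +1 Health.\\
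Clockwork Gnome (2/1) & 1 & Deathrattle: Add a Spare Part card to your hand.\\
Dead Man's Hand & 2 & Shuffle a copy of your hand into your deck.\\
Divine Spirit & 2 & Double a minion's Health.\\
Innervate & 0 & Gain 2 Mana Crystals this turn only.\\
Nexus-Champion Saraad (4/5) & 5 & Inspire: Add a random spell to your hand.\\
Sunfury Protector (2/3) & 2 & Battlecry: Give adjacent minions Taunt.\\
\bottomrule
\end{tabular}
\end{center}

In a card text, ``friendly'' and ``enemy'' are relative to the player of the card.
A Battlecry acts when the minion is played, a Deathrattle when it dies, and Inspire after its owner uses the hero power.
No Secrets occur in the reduction.

\end{document}
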